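# THE PRICE OF A FREE CURRICULUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A curriculum is *free* if it selects training samples using only the losses that training has already produced. We determine how fast such a curriculum can make plain SGD. Suppose that always training on the currently hardest of $n$ samples is guaranteed to halve the error in $\kappa$ steps, at a cost of $n\kappa$ forward passes. For squared convex Lipschitz losses with a common zero, we prove that a rule based on a running mean of observed losses halves the error of the last iterate in $O(\kappa+n\kappa^{1/3})$ steps, with no other inference. The bound extends to wide two-layer networks. For least squares we prove two stronger results. First, on every instance, $O(M+nM^{1/3})$ free steps achieve a constant fraction of the progress of the best possible sequence of $M$ steps. Second, hardness learned early can be reused later. If $\bar\kappa$ is the condition number of the best fixed sampling distribution, then relative error $\varepsilon$ is reached in
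$$O\big(\bar\kappa\ln(1/\varepsilon)+n\bar\kappa^{1/3}\ln^{2/3}(1/\varepsilon)\big)$$
steps whenever $1\le\ln(1/\varepsilon)\le\sqrt{\bar\kappa}$. We give a lower bound that matches this up to an absolute constant.

## 1 INTRODUCTION

We study how much of the benefit of training on hard samples survives when nothing may be spent on finding them. Let $a_t(i)$ be the instantaneous hardness of sample $i$ at step $t$, which here is twice its loss. Training on sample $i_t$ reveals $a_t(i_t)$, while each of the other $n-1$ values would cost a forward pass. Zhou et al. (2020) proposed selecting samples by *dynamic instance hardness* (DIH), a running mean of the revealed values. We use the following version:
$$r_{t+1}(i)=(1-\gamma)\,r_t(i)+a_t(i)\,\mathbb 1[i=i_t].\tag{1}$$
Apart from scaling, it differs from the original in that unselected samples are also discounted.

Zhou et al. observed that DIH shortens training and that early hardness predicts later hardness. Their theory concerns a postulated diminishing-returns utility, so it does not bound the error of the trained model. Such a bound has to overcome a real difficulty: each update can change every loss, and a sample can become hard while the curriculum is ignoring it.

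We prove such bounds and show that they are optimal. The learner is SGD with a constant step size, and its output is the last iterate. The curriculum controls only the order of the samples and sees one scalar per step. Theorem 1 shows that free selection needs only an additive $O(n\kappa^{1/3})$ steps beyond a constant multiple of the greedy guarantee. Theorem 2 compares a free curriculum with an all-knowing teacher on each least-squares instance. Theorem 3 shows that, with a long memory, the cost of finding hard samples grows sublinearly in the number of correct digits. Theorem 4 treats wide networks, and Theorem 5 gives the lower bounds.

### 1.1 RELATED WORK

Greedy selection goes back to Agmon (1954) and Motzkin & Schoenberg (1954). Its rates for coordinate descent and linear systems are given by Nutini et al. (2015; 2016). Random selection was analyzed by Strohmer & Vershynin (2009), and Dai et al. (2014) optimized the sampling distribution by semidefinite programming. Greedy and optimized sampling use the current residuals or the data matrix, neither of which a free curriculum sees.

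Selection from loss history was proposed by Loshchilov & Hutter (2015) and, for coordinate descent, by Glasmachers & Dogan (2014). The bandit rule of Salehi et al. (2018) periodically refreshes all scores, and its bound depends on their estimation error. The closest guarantee for a free curriculum is that of Shalev-Shwartz & Wexler (2016). For losses in $[0,1]$ and a learner with mistake bound $C$, they obtain an ensemble with maximal loss $\epsilon$ in $\tilde O((n+C)/\epsilon)$ steps. This is very efficient for majority votes. Applied to our normalized losses, it gives $\tilde O(n\kappa)$ steps per halving.

The exponent $1/3$ has a precedent in oracle complexity. Carmon et al. (2021) and Asi et al. (2021) showed that minimizing the maximum of $n$ Lipschitz convex functions takes $\tilde\Theta(n\epsilon^{-2/3}+\epsilon^{-2})$ queries. With restarts, their approach uses $\tilde O((\kappa+n\kappa^{1/3})\ln(1/\varepsilon))$ queries in our setting. It replaces SGD by an accelerated proximal method with full data scans and multilevel Monte Carlo estimation. We show that reordering SGD suffices. For least squares, Theorem 3 also has a smaller power of $\ln(1/\varepsilon)$ in the term involving $n$ than restarts give.

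Our lower bound adapts the hidden chain of Carmon et al. (2021). Proportional reinforcement is the learning rule of Erev & Roth (1998). Using earlier iterates as comparators is a standard device in last-iterate analysis (Shamir & Zhang, 2013).

## 2 STALE HARDNESS

We first explain the exponent heuristically. Normalize the initial error to one and spend $K$ passes on uniform exploration. The losses that SGD encounters sum to at most one, so at a typical time no residual is much above $K^{-1/2}$. A hard sample stays unnoticed for about one pass, which is a $1/K$ fraction of the run. Once it is noticed, Eq. (1) keeps it under review. Its time-averaged residual is therefore about $K^{-3/2}$. This is the accuracy of $K^3$ greedy steps, which suggests $K=\kappa^{1/3}$.

### 2.1 PROBLEM FORMULATION

Sample $i\in[n]$ has loss $\ell_i=h_i^2/2$, where $h_i:\mathbb R^d\to[0,\infty)$ is convex and 1-Lipschitz. Thus $a_t(i)=h_i(w_t)^2$. We assume that the set $W^*$ of common zeros is nonempty, and write $D(w)=\operatorname{dist}(w,W^*)$ and $F(w)=\max_i h_i(w)$. The learner is
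$$w_{t+1}=w_t-h_{i_t}(w_t)\,g_t,\qquad g_t\in\partial h_{i_t}(w_t).\tag{2}$$
Fix a ball that contains $w_0$ and is centered in $W^*$. The iterates never leave it (Lemma 1). The *greedy condition number* is the least $\kappa\ge1$ such that, on this ball,
$$D(w)^2\le\kappa F(w)^2.\tag{3}$$
Each greedy step multiplies $D^2$ by at most $1-1/\kappa$.

The setting includes the squared hinge loss and projections onto convex sets. It also includes *least squares*, where $h_i(w)=|\langle x_i,w\rangle-y_i|$ and $\|x_i\|\le1$. In that case let $\bar\kappa$ be the least number such that, for some probability vector $p^*$,
$$D(w)^2\le\bar\kappa\sum_i p_i^*h_i(w)^2\quad\text{for all }w.\tag{4}$$
Sampling from $p^*$ guarantees the factor $1-1/\bar\kappa$ in expectation. The number $\bar\kappa$ is the semidefinite relaxation of $\kappa$, and $\kappa\le\bar\kappa\le2\ln(2n)\,\kappa$ (Nemirovski et al., 1999). Upper bounds may be used in place of $\kappa$ and $\bar\kappa$ throughout.

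## 3 FREE CURRICULUM LEARNING

### 3.1 TWO SAMPLING RULES

Algorithm 1 has integer parameters $K\ge3$, $M\ge27$ and $m\ge1$. An epoch has $T$ steps. In expectation these include $K$ uniform passes and $M$ reviews drawn from $r$. The memory lasts about $m$ epochs. There are two variants.

- **Review-Short** uses $m=1$, $M=K^3$ and $T=nK+M$.
- **Review-Long** uses $T=2(nK+2M)$ and keeps a long-term score $q$. Its parameters must satisfy either **(a)** $M=mK^3$ and $m\le K^3$, or **(b)** $m\ge M\ln M$.

Review-Short satisfies (a).

---
**Algorithm 1** Review-Short and Review-Long

1. **initialize:** $\gamma=\ln M/(mT)$ and $q=0$.
2. **for** each epoch, set $r=0$ and $S=0$, and repeat lines 3–4 for $T$ steps:
3. &emsp;Draw $i_t$ from one of the following sources. If the chosen source is empty, draw uniformly.
   - With probability $nK/T$, uniformly from $[n]$.
   - With probability $M/T$, in proportion to $r$.
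   - (Long only) With probability $M/T$, in proportion to $q$.
   - (Long only) With probability $1/2$, repeat the index of a uniformly random earlier step of this epoch.
4. &emsp;Apply Eq. (2), update $r$ by Eq. (1), and add $a_t(i_t)$ to $S$.
5. (Long only) At the end of each epoch, set $q\leftarrow(1-\gamma)^Tq+r/S$, with $0/0=0$.

---

With sum trees and a common scale factor, selection takes $O(\log n)$ amortized arithmetic operations per step.

### 3.2 CONVERGENCE BOUNDS

Below, $c$ and $C$ denote positive absolute constants. All proofs are in the Appendix.

**Theorem 1.** *For every $K\ge3$, Review-Short satisfies*
$$\mathbb E\,D(w_t)^2\le2\exp\left(-\frac{c\,t}{(\kappa+K^3)(1+n/K^2)}\right)D(w_0)^2.$$

Taking $K=\max\{3,\lceil\kappa^{1/3}\rceil\}$ gives $O(\kappa+n\kappa^{1/3})$ steps per halving. Taking $K=\max\{3,\lceil\sqrt n\rceil\}$ requires no knowledge of $\kappa$ and gives $O(\kappa+n^{3/2})$. So when $\kappa\ge n^{3/2}$, the greedy guarantee is attained up to a constant with one forward pass per step instead of $n$.

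The next result involves no condition number. Let $\mathrm{OPT}_M(w_0)$ be the largest decrease of $D^2$ that any sequence of $M$ steps of Eq. (2) achieves from $w_0$.

**Theorem 2.** *For every least-squares instance, every $w_0$ and every $K\ge3$, one epoch of Review-Long with $m=1$ and $M=K^3$ satisfies*
$$D(w_0)^2-\mathbb E\,D(w_T)^2\ge c\,\mathrm{OPT}_M(w_0),\qquad T=4M+2nM^{1/3}.$$

With a longer memory, a sample identified at one accuracy need not be found again at the next.

**Theorem 3.** *For least squares, Review-Long with $M\ge C\bar\kappa$ satisfies, for every integer $J\ge0$,*
$$\mathbb E\,D(w_{JmT})^{2/m}\le e^{-J/80}D(w_0)^{2/m}.$$

**Corollary 1.** *For least squares, the parameters of Review-Long can be chosen to give either of the following.*

*(i) If $1\le\ln(1/\varepsilon)\le\sqrt{\bar\kappa}$, then with probability at least $0.9$ we have $D(w_t)^2\le\varepsilon D(w_0)^2$ for some*
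$$t=O\big(\bar\kappa\ln(1/\varepsilon)+n\bar\kappa^{1/3}\ln^{2/3}(1/\varepsilon)\big).$$

*(ii) Almost surely, $\limsup_t t^{-1}\ln D(w_t)^2\le-c/(\bar\kappa+n)$.*

Suppose the $x_i$ are linearly independent unit vectors with Gram matrix $A$. Then Eq. (2) is coordinate descent on the dual quadratic, and greedy selection is the Gauss–Southwell rule. Here $\kappa=\max_{s\in\{\pm1\}^n}s^\top A^{-1}s\ge n$, and $\bar\kappa\le\pi\kappa/2$ by Nesterov (1998). Part (ii) therefore attains the Gauss–Southwell guarantee asymptotically, up to a constant, while reading one partial derivative per step.

### 3.3 WIDE NETWORKS

**Theorem 4.** *Let $h_i=\max\{f_i,0\}$, where $f_i$ is differentiable and 1-Lipschitz and $f_i+\frac\beta2\|\cdot\|^2$ is convex. Suppose that $f_i(w^*)\le-1$ for all $i$, where $\|w_0-w^*\|\le B$, $B\ge2$ and $\beta B^2\le1/2$. Run Review-Short with $K=\max\{3,\lceil B^{2/3}\rceil\}$. With probability at least $1-\delta$, every iterate after the first $O((B^2+nB^{2/3})\ln(B/\delta))$ steps satisfies $F(w_t)<1$.*

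For example, let $N(x;w)=k^{-1/2}\sum_{j\le k}\pm\psi(\langle w^{(j)},x\rangle)$, with fixed signs, $|\psi'|,|\psi''|\le1$ and $\|x\|\le1$. Its gradient in $w$ has norm at most $1$, and its Hessian has norm at most $k^{-1/2}$. Take $f_i=1-y_iN(x_i;w)$ with $y_i=\pm1$. If margin $2$ is attainable within distance $B$ of the initialization and $k\ge4B^4$, then Theorem 4 gives zero training error.

## 4 LOWER BOUNDS

We allow a stronger curriculum, which may also perform extra inference. It knows the training set up to a permutation of the indices. A *query* returns the loss and gradient of one chosen index at the current parameters. The curriculum may apply Eq. (2) with any gradient obtained at the current parameters.

**Theorem 5.** *Let $n\ge3$, $\kappa_0\ge2^{22}$ and $1\le\ln(1/\varepsilon)\le\sqrt{\kappa_0}$. There is a randomly permuted least-squares instance with $\kappa\le\bar\kappa\le\kappa_0$ on which every curriculum making at most*
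$$c\big(\kappa_0\ln(1/\varepsilon)+n\kappa_0^{1/3}\ln^{2/3}(1/\varepsilon)\big)$$
*queries ends with $D^2>\varepsilon D(w_0)^2$ with probability at least $1/2$. For curricula whose queried indices do not depend on the responses, the same statement holds with $c\,n\kappa_0\ln(1/\varepsilon)$ queries.*

Corollary 1(i) and the halving time of Theorem 1 are thus optimal up to constants. So is the epoch length in Theorem 2, because $\lceil\kappa\rceil$ greedy steps remove a constant fraction of $D^2$. The last assertion covers uniform sampling, reshuffling, greedy selection by full scans, and selecting the hardest member of a random batch. In the worst case, these rules need polynomially more forward passes than a rule that uses history.

The constants in our upper bounds are very large, and we make no empirical claims. The results assume interpolation and one sample per step. They do not cover general deep networks or the unmodified sampling rules of Zhou et al. (2020).

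## A PROOFS

Let $\mathcal F_t$ be the history before step $t$. Write $\xi_t=h_{i_t}(w_t)$, $L=\ln M$ and $|r|=\sum_i r(i)$, and set $0/0=0$. We begin with a standard inequality.

**Lemma 1.** *For every $u$,*
$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2-\xi_t^2+2\xi_th_{i_t}(u).\tag{5}$$
*In particular, $D(w_{t+1})^2\le D(w_t)^2-\xi_t^2$.*

*Proof.* Expand the square and use $\|g_t\|\le1$ and $\langle g_t,w_t-u\rangle\ge\xi_t-h_{i_t}(u)$. For the second claim, take $u$ to be the point of $W^*$ nearest to $w_t$. $\square$

### A.1 NO SAMPLE STAYS HARD FOR LONG

This subsection applies to both variants and does not use convexity. Fix a block of $m$ consecutive epochs and condition on everything before it. Number its steps $0,\dots,mT-1$ and its epochs $j=0,\dots,m-1$. Let $S_j$ be the sum of $\xi_t^2$ over epoch $j$, and let $q_j$ be the value of $q$ during that epoch. For Review-Short, $q_j=0$.

Let $\sigma_j\ge0$ be any $\mathcal F_{jT}$-measurable scales satisfying
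$$\mathbb E[S_j\mid\mathcal F_{jT}]\le\sigma_j^2\ \text{ for all }j,\qquad S_j\le\sigma_j^2\ \text{ for }j<m-1.\tag{6}$$
The uniform source gives
$$\mathbb E[\xi_t^2\mid\mathcal F_t]\ge\frac KT\sum_i a_t(i).\tag{7}$$
In particular, if $\sigma_j=0$ then all losses in epoch $j$ vanish almost surely. For $t$ in epoch $j$, define
$$R_t=\frac{|r_t|}{\sigma_j^2}+(1-\gamma)^{t-jT}|q_j|,\qquad z_t(i)=\sqrt{\frac M{100m}}\;\frac{h_i(w_t)}{\sigma_j}.$$
Call $t$ *calm* if
$$R_t\le\frac{100m}L\qquad\text{and}\qquad\sum_i z_t(i)^2\le\frac M{mK}.\tag{8}$$
This event is $\mathcal F_t$-measurable.

Within epoch $j$ we have $\sum_t|r_t|\le S_j/\gamma$. Each epoch adds mass at most one to $q$, so $|q_j|\le1/(1-(1-\gamma)^T)$. The sum of $R_t$ over an epoch therefore has expectation at most $2/\gamma=2mT/L$. By (6) and (7), the sum of $\sum_i z_t(i)^2$ over an epoch has expectation at most $TM/(100mK)$. Hence each epoch has at most $0.03T$ non-calm steps in expectation.

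Next define
$$Y_t(i)=1+\frac LK\sum_{0\le s<t}(1-\gamma)^{t-1-s}\,\mathbb 1[i_s=i]\,z_s(i)^2.$$
The updates of $r$ and $q$, together with the second part of (6), give
$$Y_t(i)-1\le\frac{LM}{100mK}\left(\frac{r_t(i)}{\sigma_j^2}+(1-\gamma)^{t-jT}q_j(i)\right)\le\frac{LMR_t}{100mK}\min\left\{1,\ \frac{r_t(i)}{|r_t|}+\frac{q_j(i)}{|q_j|}\right\}.$$
At a calm step the last prefactor is at most $M/K$. Consequently, at calm steps,
$$Y_t(i)\le M,\qquad\Pr[i_t=i\mid\mathcal F_t]\ge\frac KT\,Y_t(i).\tag{9}$$

**Lemma 2.** *Let $\theta,\lambda>0$ and $\varphi_\theta(x)=1-(1+x)^{-\theta}$. For each $i$ and $t$, with probability at least $1-e^{-\lambda}$ given $\mathcal F_t$,*
$$\sum_{\substack{t\le s<mT\\ s\text{ calm}}}\varphi_\theta\!\left(\frac{Lz_s(i)^2}K\right)\le1+\frac TK(3\theta L+\lambda).\tag{10}$$

*Proof.* Suppress $i$ and put $\Delta_s=Lz_s^2/K$. At every step,
$$Y_{s+1}\ge(1-\gamma)\big(Y_s+\mathbb 1[i_s=i]\Delta_s\big).$$
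The function $\varphi_\theta$ is concave and vanishes at zero, so $Y\varphi_\theta(\Delta/Y)\ge\varphi_\theta(\Delta)$ for $Y\ge1$. At a calm step, (9) therefore gives
$$(1-\gamma)^\theta\,\mathbb E[Y_{s+1}^{-\theta}\mid\mathcal F_s]\le Y_s^{-\theta}\left(1-\frac{KY_s}T\varphi_\theta(\Delta_s/Y_s)\right)\le Y_s^{-\theta}e^{-K\varphi_\theta(\Delta_s)/T}.$$
At any other step, the left side is at most $Y_s^{-\theta}$. Thus
$$X_s=(1-\gamma)^{\theta(s-t)}\,Y_s^{-\theta}\exp\Bigg(\frac KT\sum_{\substack{t\le s'<s\\ s'\text{ calm}}}\varphi_\theta(\Delta_{s'})\Bigg)$$
is a nonnegative supermartingale with $X_t\le1$. By the maximal inequality, $\sup_sX_s\le e^\lambda$ with probability at least $1-e^{-\lambda}$.

Evaluate this at the last calm step $s\ge t$, if there is one. There $Y_s\le M$. Since $\gamma\le1/2$, we also have $(1-\gamma)^{s-t}\ge e^{-2\gamma mT}=M^{-2}$. So the terms of (10) before $s$ sum to at most $(T/K)(3\theta L+\lambda)$. The last term is at most one. $\square$

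We now discard a few steps to get a bound for all samples at once. This avoids a union bound over $[n]$.

**Lemma 3.** *Let $C_1=10^9$. There are random subsets $G_j$ of the epochs with $\Pr[|G_j|<T/2]\le0.1$ such that $H_j(i)=T^{-1}\sum_{t\in G_j}h_i(w_t)$ satisfies, almost surely,*
$$\sum_{j<m}\frac{H_j(i)^2}{\sigma_j^2}\le\frac{C_1m}M\qquad\text{for every }i.\tag{11}$$

*Proof.* Let $b_0=\sqrt{K/L}$. For levels $b\in\{b_0,2b_0,4b_0,\dots\}$ with $b\le K$, put $\Lambda_b=1+\ln(K/b)$. *Accept* a calm step $t$ if the following hold for every $i$.

- If $m^{-1/2}\le z_t(i)\le b_0$, then (10) holds with $\theta=1$ and $\lambda=L+4$.
- If $b<z_t(i)\le2b$ for a level $b$, then (10) holds with $\theta=\Lambda_b/L$ and $\lambda=4\Lambda_b$.

Under parameter condition (b), Eq. (8) gives $z_t(i)\le b_0$, so the second case never occurs. Under (a), it gives $z_t(i)^2\le M/(mK)=K^2$.

Given $\mathcal F_t$, the requirement for $i$ fails with probability at most $e^{-4}/M$ in the first case and $e^{-4}(b/K)^4$ in the second. Each of these is at most $e^{-4}z_t(i)^2mK/M$. By (8), a calm step is therefore rejected with probability at most $e^{-4}<0.02$. Let $G_j$ be the set of accepted steps of epoch $j$. Then $\mathbb E(T-|G_j|)\le0.05T$, and Markov's inequality gives the claim about $|G_j|$.

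Now fix $i$, and split its values at accepted steps into two groups.

*Values at most $b_0$.* Those below $m^{-1/2}$ have squares summing to at most $T$. For the others, apply (10) at the first accepted step where such a value occurs. Since $\varphi_1(x)\ge x/2$ on $[0,1]$, their squares sum to at most
$$\frac{2K}L\cdot\frac TK(4L+5)\le12T.$$
By Cauchy–Schwarz within each epoch, this group contributes Euclidean norm at most $\sqrt{13}$ to the vector $\big(T^{-1}\sum_{t\in G_j}z_t(i)\big)_{j<m}$.

*Values above $b_0$.* Here (a) holds, so $L\le6\ln K$. Fix a level $b$ and put $\Delta=Lb^2/K\ge1$. Then
$$2\Lambda_b+\ln(1+\Delta)\ge\ln K\ge L/6.$$
So either $\Lambda_b\ge L/24$ or $\ln(1+\Delta)\ge L/12$. As $\Lambda_b\ge1$ and $\ln(1+\Delta)\ge1/2$, we get $\Lambda_b\ln(1+\Delta)\ge L/48$. Hence $\varphi_{\Lambda_b/L}(\Delta)\ge1-e^{-1/48}\ge1/50$.

Apply (10) at the first accepted step with $z_t(i)\in(b,2b]$. The number of such steps is at most $50(1+7T\Lambda_b/K)\le400T\Lambda_b/K$. The function $x(1+\ln(1/x))$ increases on $(0,1]$, so the values in this group sum to at most
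$$800T\sum_b\frac bK\Lambda_b\le800T\sum_{k\ge0}2^{-k}(1+k\ln2)\le2720T.$$

The vector above thus has norm at most $2724$. Rescaling gives (11), since $100\cdot2724^2<10^9$. $\square$

*Remarks.* Under (a), the right side of (11) is $C_1/K^3$ regardless of $m$. Each sample has one budget for the whole block, which is the source of the saving in Theorem 3.

### A.2 PROOF OF THEOREM 1

Consider one epoch and take $\sigma^2=\mathbb ES_0$ in (6). Let $G$ be given by Lemma 3, let $\mathcal E=\{|G|\ge T/2\}$, and put $\eta=2\sigma\sqrt{C_1/M}$. On $\mathcal E$, the average of $h_i(w_t)$ over $t\in G$ is at most $\eta$ for every $i$. On $\mathcal E$, define
$$u=\frac1{|G|}\sum_{t\in G}w_t,\qquad v^2=\frac1{|G|}\sum_{t\in G}\|w_T-w_t\|^2.$$
Convexity gives $F(u)\le\eta$, so (3) gives $D(w_T)\le v+\sqrt\kappa\,\eta$.

It remains to bound $v$. Call a step *exploring* or *reviewing* according to the source chosen in line 3. Define
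$$U_t=\sum_{\substack{t\le s<T\\ s\text{ exploring}}}a_t(i_s),\qquad U=\frac1T\sum_{t<T}U_t,\qquad Z=\sum_{s\text{ reviewing}}\xi_s.$$
We have $\mathbb E[U_t\mid\mathcal F_t]\le K\sum_i a_t(i)$, so $\mathbb EU\le\sigma^2$ by (7). There are $M$ reviews in expectation, so $\mathbb EZ\le\sqrt M\sigma$ by Cauchy–Schwarz.

Sum (5) over steps $t,\dots,T-1$ with comparator $w_t$. On exploring steps use $2\xi h-\xi^2\le h^2$. This gives
$$\|w_T-w_t\|^2\le U_t+2\sum_{s\text{ reviewing}}\xi_s\,h_{i_s}(w_t).\tag{12}$$
Averaging over $t\in G$ yields $v^2\le2U+2\eta Z$ on $\mathcal E$. Therefore
$$\mathbb E[v^2\mathbb 1_{\mathcal E}]\le(2+4\sqrt{C_1})\,\sigma^2.\tag{13}$$

Put $Q=8C_1(1+\kappa/M)$. Since $D$ never increases and $\Pr[\mathcal E]\ge0.9$,
$$\mathbb ED(w_T)^2\le0.1D(w_0)^2+Q\sigma^2.$$
Lemma 1 also gives $\mathbb ED(w_T)^2\le D(w_0)^2-\sigma^2$. Eliminating $\sigma^2$, we obtain
$$\mathbb ED(w_T)^2\le\left(1-\frac1{2Q}\right)D(w_0)^2.$$
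Iterate over epochs and use $QT=8C_1(\kappa+K^3)(1+n/K^2)$. $\square$

### A.3 LEAST SQUARES

For least squares, repeating earlier indices ensures that the iterates cannot move far without incurring loss.

**Lemma 4.** *Under Review-Long, let $V_j=T^{-1}\sum_{t\text{ in epoch }j}\|w_t-w_{jT}\|^2$. Then $\mathbb E[V_j\mid\mathcal F_{jT}]\le5\,\mathbb E[S_j\mid\mathcal F_{jT}]$.*

*Proof.* Take $j=0$, and let $w^*$ be the point of $W^*$ nearest to $w_0$. All steps lie in the span of the $x_i$, so $D(w_t)=\|w_t-w^*\|$. Step $s$ decreases $D^2$ by exactly $(2-\|x_{i_s}\|^2)\xi_s^2\le2\xi_s^2$. Also $|\langle w_s-w_{s+1},w_t-w^*\rangle|=\xi_sh_{i_s}(w_t)$. Hence
$$\begin{aligned}\|w_t-w_0\|^2&=D(w_0)^2-D(w_t)^2-2\langle w_0-w_t,\,w_t-w^*\rangle\\&\le2S_0+2\sum_{s<t}\xi_sh_{i_s}(w_t)\ \le\ 3S_0+\sum_{s<t}a_t(i_s).\end{aligned}$$
The last source in line 3 gives $\sum_{s<t}a_t(i_s)\le2T\,\mathbb E[\xi_t^2\mid\mathcal F_t]$. Average over $t$ and take expectations. $\square$

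*Proof of Theorem 2.* Take $\sigma^2=\mathbb ES_0$. By Lemmas 3 and 4, with probability at least $0.4$ we have both $|G_0|\ge T/2$ and $V_0\le10\sigma^2$. Fix such an outcome and average its iterates over $G_0$. This produces a point $u$ with
$$\|w_0-u\|^2\le20\sigma^2,\qquad F(u)^2\le4C_1\sigma^2/M.$$

Now take any sequence of $M$ steps from $w_0$, with residuals $\xi'_s$. Summing (5) with this comparator gives
$$\sum_s(\xi'_s)^2\le\|w_0-u\|^2+2F(u)\sum_s\xi'_s\le\|w_0-u\|^2+\frac12\sum_s(\xi'_s)^2+2MF(u)^2.$$
The sequence thus decreases $D^2$ by at most $2\sum_s(\xi'_s)^2\le(80+32C_1)\sigma^2$. By Lemma 1, Review-Long decreases it by at least $\sigma^2$ in expectation. $\square$

*Proof of Theorem 3.* Assume $M\ge20C_1\bar\kappa$ and consider one block. The scales $\sigma_j=D_j:=D(w_{jT})$ satisfy (6) by Lemma 1. Put $\pi_j=S_j/D_j^2$ if $D_j>0$, and $\pi_j=1$ otherwise. Then $\pi_j\in[0,1]$ and $D_m^2\le D_0^2\exp(-\sum_j\pi_j)$.

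If $|G_j|\ge T/2$, let $u_j$ be the average of the iterates over $G_j$. Then $\|w_{jT}-u_j\|^2\le2V_j$ and $h_i(u_j)\le2H_j(i)$. By (4),
$$D_j^2\le2\|w_{jT}-u_j\|^2+2D(u_j)^2\le4V_j+8\bar\kappa\sum_ip_i^*H_j(i)^2.$$
In all cases, therefore,
$$\mathbb 1[|G_j|\ge T/2]\le\mathbb 1[D_j=0]+\frac{4V_j}{D_j^2}+8\bar\kappa\sum_ip_i^*\frac{H_j(i)^2}{D_j^2}.$$
Sum over $j$ and take expectations. The vector $p^*$ is the same in every epoch, so Lemmas 3 and 4 give
$$0.9m\le20\,\mathbb E\sum_j\pi_j+\frac{8\bar\kappa C_1m}M\le20\,\mathbb E\sum_j\pi_j+0.4m.$$
Thus $X=m^{-1}\sum_j\pi_j\in[0,1]$ has mean at least $1/40$. Since $e^{-X}\le1-X/2$, we obtain $\mathbb ED_m^{2/m}\le(1-1/80)D_0^{2/m}$. Iterate over blocks. $\square$

*Proof of Corollary 1.* For (i), take $m=\lceil\ln(1/\varepsilon)\rceil$, $K=\lceil(20C_1\bar\kappa/m)^{1/3}\rceil$ and $M=mK^3$. Since $m\le2\sqrt{\bar\kappa}$, condition (a) holds. A block has $mT=O(\bar\kappa m+n\bar\kappa^{1/3}m^{2/3})$ steps. By Markov's inequality, the failure probability after $J$ blocks is at most $e^{1-J/80}$. Take $J=270$.

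For (ii), take $K=3$, $M=\lceil20C_1\bar\kappa\rceil$ and $m=\lceil M\ln M\rceil$. Then (b) holds and $T=O(\bar\kappa+n)$. Markov's inequality gives
$$\Pr\big[D(w_{JmT})^2>e^{-Jm/160}D(w_0)^2\big]\le e^{-J/160}.$$
Apply the Borel–Cantelli lemma and the monotonicity of $D$. $\square$

### A.4 PROOF OF THEOREM 4

Weak convexity replaces (5) by
$$\|w_{t+1}-u\|^2\le(1+\beta\xi_t)\|w_t-u\|^2-\xi_t^2+2\xi_tf_{i_t}(u).\tag{14}$$
Take $u=w^*$. By induction, the iterates stay within distance $B$ of $w^*$, and step $t$ decreases $\|w_t-w^*\|^2$ by at least $\xi_t$. Hence $\sum_t\xi_t\le B^2$, and
$$P_t:=\prod_{s<t}(1+\beta\xi_s)\le e^{1/2}<2.$$
Taking $u$ to be a nearest point of $W^*$ shows that $\Psi_t=D(w_t)^2/P_t$ satisfies $\Psi_{t+1}\le\Psi_t-\xi_t^2/2$.

Next, $D(u)\le2BF(u)$ whenever $\|u-w^*\|\le B$. This is clear if $F(u)\ge1/2$. Otherwise put $\theta=2F(u)$. Then $(1-\theta)u+\theta w^*$ lies in $W^*$, because
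$$f_i((1-\theta)u+\theta w^*)\le F(u)-\theta+\beta\theta B^2/2\le0.$$

Now follow Section A.2 for one epoch, with the same $\sigma,\mathcal E,\eta,u,v$. Lemma 3 is unchanged. Unrolling (14) multiplies the right sides of (12) and (13) by at most two. On $\mathcal E$, the mean of $\|w_t-u\|^2$ over $G$ is at most $v^2$, and $v\le2B$. Weak convexity thus gives
$$F(u)\le\eta+\beta v^2/2\le\eta+\beta Bv.$$
It follows that $D(w_T)\le v+2BF(u)\le2v+2B\eta$. Since $M\ge B^2$, we get
$$\mathbb E\Psi_T\le0.1\Psi_0+C\sigma^2,\qquad\mathbb E\Psi_T\le\Psi_0-\sigma^2/2,$$
where the indices refer to the start and end of the epoch.

Each epoch therefore contracts $\mathbb E\Psi$ by an absolute constant. Initially $\Psi\le B^2$. So after $O(\ln(B/\delta))$ epochs, $\Psi<1/2$ with probability at least $1-\delta$. From then on, $F(w_t)^2\le D(w_t)^2\le2\Psi_t<1$. $\square$

### A.5 PROOF OF THEOREM 5

Write $\lambda=\ln(1/\varepsilon)$. We use two instances, each with uniformly permuted indices.

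*Two nearly parallel samples.* Take $x_1=e_1$ and $x_2=e_1\cos\alpha+e_2\sin\alpha$, where $\cos\alpha=1-3/\kappa_0$. All other samples equal $e_3$, all labels are zero, and $w_0=e_2$. The uniform distribution on the three distinct samples shows that $\bar\kappa\le3/(1-\cos\alpha)=\kappa_0$.

A step either leaves the iterate unchanged or projects it between two lines at angle $\alpha$. After $k$ steps of the second kind,
$$D^2=(\cos\alpha)^{2k}\ge e^{-12k/\kappa_0}.$$
Success therefore requires at least $\kappa_0\lambda/12$ queries to $x_1$ or $x_2$. Among $t$ queries chosen independently of the responses, the expected number of these is $2t/n$. For $t\le n\kappa_0\lambda/48$, Markov's inequality proves the last assertion of the theorem.

*A hidden decaying chain.* Let $k$ be the largest even integer at most $(\kappa_0\lambda^2/256)^{1/3}$. By the hypotheses, this quantity is at least $2\lambda$. Hence $k\ge\lambda$ and $k=\Theta(\kappa_0^{1/3}\lambda^{2/3})$. If $n\le k$, then $n\kappa_0^{1/3}\lambda^{2/3}\le\kappa_0\lambda$, and the first instance suffices. Assume $n>k$.

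Put $\tau=8k/\lambda$ and $\rho=1-1/\tau$. The $k$ *links* are
$$(x_1,y_1)=(e_1,1),\qquad(x_j,y_j)=\left(\frac{e_j-\rho e_{j-1}}{\sqrt{1+\rho^2}},\,0\right)\quad(2\le j\le k).$$
The remaining samples are *fillers*, equal to $(e_{k+1},0)$. Start at $w_0=0$ in $\mathbb R^{k+1}$. The solution is $(1,\rho,\dots,\rho^{k-1},0)$.

The shift operator has norm at most one, so the link matrix has least singular value at least $(1-\rho)/\sqrt2$. The uniform distribution on the links and one filler gives
$$\bar\kappa\le2\tau^2(k+1)\le256k^3/\lambda^2\le\kappa_0.$$

Say that link $j$ is *found* when it is first queried after link $j-1$ has been found. Link 1 is found at its first query. We tell the curriculum whenever this happens. While exactly $j$ links have been found, the iterate is supported on the first $j$ coordinates. Every link beyond $j+1$ then returns zero loss and zero gradient, exactly as a filler does.

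Fix the curriculum's internal randomness. The history until link $j$ is found depends only on the positions of the first $j$ links. Given those positions, link $j+1$ is uniform among the other $n-j$ positions, and the queries made until it is found follow a fixed sequence. For $j<k/2$, the wait is therefore at most $n/8$ with conditional probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, more than half of the first $k/2$ waits exceed $n/8$.

On that event, at most $k/2$ links are found within $nk/32$ queries. The last $k/2$ chain coordinates are then still zero, so
$$\frac{D^2}{D(w_0)^2}\ge\frac{\rho^k}{1+\rho^k}\ge\frac12e^{-2k/\tau}=\frac12e^{-\lambda/4}>\varepsilon.$$

Whichever instance gives the larger of $\kappa_0\lambda/12$ and $nk/32$ proves the first assertion. $\square$
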